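# A short proof of Seierstad's necessary conditions for nonsmooth retarded Volterra control problems in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seierstad (1999) obtained necessary conditions, expressed by directional derivative containers, for the optimal control of retarded Volterra equations in Banach space. The dynamics are bounded and Lipschitz continuous near the optimal solution, and form a complete family closed under switching. The containers satisfy measurability, Lipschitz and uniformity conditions, the target is closed and convex, and a linearized controllability condition holds. A short direct proof of this theorem is given, with no added assumption. It rests on two applications of Ekeland's principle, and it reduces the penalty constant by a factor of at least 32.

**Content**

1. Introduction
2. Notation and two standard tools
3. The control system
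4. The necessary conditions
5. Solutions and rapid switching
6. The variational inclusion
7. Proof of Theorem 1

## 1. Introduction

This paper gives a simpler proof of the main result, Theorem 1, of Seierstad (1999), referred to below as [S]. The state equation is

$$x(t)=x_0(t)+\int_0^t f(t,s,x(\to s))\,ds,\qquad t\in[0,T], \tag{1}$$

where $x(\to s)$ signals that only the restriction of $x$ to $[0,s]$ enters. The right hand side $f$ acts as the control, and the problem is

$$\max\ \phi(x(T))\quad\text{subject to (1)},\quad G(x(T))\in C,\quad f\in F. \tag{2}$$

Under the assumptions in Sections 3 and 4, the theorem says that an optimal pair satisfies a first order condition for a problem in which the terminal constraint is replaced by a penalty.

The proof in [S] is the only one I know of. It rewrites (1) as a differential equation in function space. It passes from an abstract attainability theorem, through four corollaries, to exact penalization, and transfers the result to convexified dynamics. Those dynamics are then differentiated by means of a calculus of containers and a Filippov type iteration.

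The present proof uses no result from [S], and it avoids these steps as follows.

- Switched controls are compared directly with the variational inclusion, so solutions of convexified equations never appear.
- Ekeland's principle, applied to the residual of the inclusion, produces an exact solution. A single inequality shows that this solution approximates the difference quotient.
- Convexity of the distance to $C$ turns the controllability condition into a decrease of that distance. A second application of Ekeland's principle then restores admissibility, and no attainability theory is needed.

The ingredients are known; the contribution is the way they are combined. Error bounds derived from Ekeland's principle go back to Ioffe (1979); see also Azé and Corvellec (2004). For their use in exact penalization, see Clarke (1983). Kipka and Ledyaev (2014) combine such a bound with chattering for smooth dynamics on manifolds modelled on reflexive spaces, and Section 7 has the same outline as their argument. Rapid switching is classical, see Seierstad (1975) and Lemma 3.2 of Kipka and Ledyaev (2014).

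Treating an inclusion as a set-valued contraction in a weighted space of selections is also standard, see Lim (1985) and Cernea (2003). The variational treatment of such contractions is taken from Azé and Corvellec (2006). Finally, inequality (20) below is an integrated counterpart of the Gronwall step in Lemma 11 of [S].

## 2. Notation and two standard tools

Let $X$ and $Y$ be real Banach spaces, $J=[0,T]$, and $Z=C(J,X)$ with the sup-norm. For $x\in Z$, put $|x|_s=\max_{t\le s}|x(t)|$. Balls $B(a,r)$ are open, and co denotes convex hull. Vector functions are measurable and integrable in Bochner's sense. Define the linear operator $P:L_1(J,Z)\to Z$ by

$$(Pu)(t)=\int_0^t u(s)(t)\,ds,\qquad\text{so that}\qquad |Pu|_t\le\sup_{t'\le t}\Big|\int_0^{t'}u(s)\,ds\Big|\le\int_0^t|u(s)|\,ds .$$

Let $E$ be a map between normed spaces, Lipschitz continuous of rank $k$ near $a$. A set $DE(a)(q)$ is a *directional derivative container* (d.d. container) in direction $q$ if

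$$\operatorname{dist}\big(\lambda^{-1}[E(a+\lambda q)-E(a)],\,DE(a)(q)\big)\to0\quad\text{as }\lambda\searrow0 .$$

It is *uniform* in a set $V$ of directions if the convergence is uniform for $q\in V$. A container is necessarily nonempty, and $\operatorname{dist}(0,DE(a)(q))\le k|q|$. We write $DE(a)(V)=\bigcup_{q\in V}DE(a)(q)$.

Lipschitz continuity of set-valued maps refers to the Hausdorff distance. A set-valued map $\Gamma$ on $J$ is *measurable* if $\{s:\Gamma(s)\cap O\ne\emptyset\}$ is measurable for all open $O$. It is *essentially separably valued* if one separable set contains $\Gamma(s)$ for a.e. $s$.

Besides the contraction principle and Gronwall's inequality, two results are quoted.

**Ekeland's principle** (Ekeland (1974)). Let $(A,\rho)$ be a complete pseudometric space, let $R:A\to[0,\infty)$ be continuous, and let $\kappa>0$ and $a\in A$. Then some $b\in A$ satisfies

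$$\kappa\rho(a,b)\le R(a),\qquad R(b)\le R(b')+\kappa\rho(b,b')\quad\text{for all }b'\in A .$$

(The pseudometric case follows from the metric one by identifying points at distance zero.)

**Castaing's representation** (see Aubin and Frankowska (1990), Chapter 8). A measurable map $\Gamma$ with nonempty closed values in a complete separable metric space has measurable selections $\gamma_1,\gamma_2,\dots$ whose values are dense in $\Gamma(s)$ for each $s$.

After a null set is discarded, this applies to essentially separably valued maps into $Z$. For measurable $a:J\to Z$, it shows that $\operatorname{dist}(a(s),\Gamma(s))=\inf_j|a(s)-\gamma_j(s)|$ is measurable. Given $\eta>0$, choosing the first suitable index $j$ gives a measurable selection that attains this distance to within $\eta$ a.e.

## 3. The control system

The data are $x_0\in Z$, a closed convex set $C\subset Y$, maps $G:X\to Y$ and $\phi:X\to\mathbb R$, and a family $F$ of functions $f:J\times J\times Z\to X$, continuous in the first variable. Write $f[x](s)=f(\cdot,s,x)\in Z$. Then (1) reads

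$$x=x_0+Pf[x].$$

A solution pair $(x,f)$ with $f\in F$ and $G(x(T))\in C$ is *admissible*. Fix an optimal admissible pair $(x^*,f^*)$ and put $c^*=G(x^*(T))$.

Let $\sigma(f,g)$ be the infimum of the measures of sets $N\subset J$ such that $f(\cdot,s,\cdot)=g(\cdot,s,\cdot)$ for $s\notin N$. Balls in $F$ refer to this pseudometric. The family is *closed under switching* if $1_N(s)f+1_{J\setminus N}(s)g\in F$ whenever $f,g\in F$ and $N$ is measurable.

The following is assumed, for some $\varsigma>0$ and $\mathcal B:=B(x^*,\varsigma)\subset Z$.

> **(3)** $F$ is $\sigma$-complete and closed under switching. For $f\in F$ and $x\in Z$, the function $f[x]:J\to Z$ is measurable, and $f[x](s)$ depends only on the restriction of $x$ to $[0,s]$.

> **(4)** There are positive constants $M$ and $M^f$, $f\in F$, such that for each $s$ the map $x\mapsto f[x](s)$ is bounded by $M$ and Lipschitz continuous of rank $M^f$ on $\mathcal B$.

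> **(5)** $G$ and $\phi$ are Lipschitz continuous on $B(x^*(T),\varsigma)$, with ranks $M_G$ and $M_\phi$.

> **(6)** Let $f\in F$ and $x\in\mathcal B$. For each $s$, the map $x'\mapsto f[x'](s)$ has closed d.d. containers $D(s,q)=D_{f,x}(s,q)$ at $x$, in all directions $q\in Z$. As a function of $q$, $D(s,q)$ is Lipschitz continuous of rank $M^f$ and depends only on the restriction of $q$ to $[0,s]$. As a function of $s$, it is measurable and essentially separably valued. For $\tilde f\in\operatorname{co}F$, let $\mathcal U(\tilde f,f,x)$ be the set of $u\in L_1(J,Z)$ satisfying
> $$u(s)\in\tilde f[x](s)-f[x](s)+D(s,Pu)\quad\text{a.e.}$$
> For each $s$ and $\tilde f$, the container $D(s,q)$ is uniform in $q\in P\,\mathcal U(\tilde f,f,x)$.

> **(7)** For $f\in F$, $\tilde f\in\operatorname{co}F$ and $x\in\mathcal B$, the maps $G$ and $\phi$ have d.d. containers at $x(T)$ in all directions, uniform in $\{(Pu)(T):u\in\mathcal U(\tilde f,f,x)\}$.

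**Remark 1.** These are conditions (6)–(11) of [S], where the unknown of the inclusion is $y(t)=\int_0^tu(s)\,ds$ and $Pu$ is denoted $x^y$. Completeness is called essential closedness there, and is used in this sense when Ekeland's principle is applied to a ball in $F$. The further conventions in [S], that containers are bounded and positively homogeneous, are not needed here. □

Because of the retarded dependence, the Lipschitz conditions hold with $|\cdot|_s$ in place of the norm:

$$|f[x](s)-f[x'](s)|\le M^f|x-x'|_s,\qquad \operatorname{dist}(a,D(s,q))\le\operatorname{dist}(a,D(s,q'))+M^f|q-q'|_s \tag{8}$$

for $x,x'\in\mathcal B$ and $a,q,q'\in Z$. To see this, replace $x-x^*$, $x'-x^*$, $q$ and $q'$ by the functions that agree with them on $[0,s]$ and are constant afterwards.

## 4. The necessary conditions

Define $\zeta$ and $A$ by

$$2M\zeta\exp(M^{f^*}T)=\varsigma/2,\qquad A=\{f\in F:\sigma(f,f^*)\le\zeta\}. \tag{9}$$

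By Lemma 1 below, each $f\in A$ has a unique solution $x^f$ of (1) in $\mathcal B$. Put

$$Q(T,\tilde f,f)=\{(Pu)(T):u\in\mathcal U(\tilde f,f,x^f)\}.$$

**Theorem 1.** *Let $(x^*,f^*)$ be optimal in problem (2), and assume (3)–(7). Suppose that there are $\mu\in(0,1)$, $\hat\mu\in(0,\zeta]$ and $\mu'>0$ with the following property. For every $f\in B(f^*,\hat\mu)$ and every $v\in Y$ with $|v|=\mu'$, there are $\tilde\delta>0$, $\tilde f\in\operatorname{co}B(f,\tilde\delta)$ and $c''\in C$ such that*

$$|y/\tilde\delta-v-(c''-c^*)|\le(1-\mu)\mu'\quad\text{for all }y\in DG(x^f(T))(Q(T,\tilde f,f)). \tag{10}$$

*Then, for all $\tilde f\in\operatorname{co}F$ and $c\in C$,*

$$\inf\big\{w-\Lambda|y-c+c^*|:\ z\in Q(T,\tilde f,f^*),\ w\in D\phi(x^*(T))(z),\ y\in DG(x^*(T))(z)\big\}\le0, \tag{11}$$

*provided that*

$$\Lambda\ge\Lambda_0:=\frac{2MM_\phi\exp(M^{f^*}T)}{\mu\mu'} . \tag{12}$$

**Remark 2.** Condition (10) is condition (15) of [S], divided by $\tilde\delta$ and without the requirement $|c''-c^*|\le1$. The conclusion in [S] is (11) for

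$$\Lambda=64M_\phi M\exp(M^{f^*}T)\,\mu^{-1}\max\{1/\mu',\,1+1/\check\mu\},\qquad\check\mu=\min\{\hat\mu,\mu\mu'/8\}.$$

This number is at least $32\Lambda_0$, so Theorem 1 of [S] is contained in the theorem above. □

**Remark 3.** The factor 2 in (12) cannot be lowered. Take $X=Y=\mathbb R$, $T=2$, $x_0=0$, $C=\{0\}$ and $G(x)=\phi(x)=x$, with ordinary derivatives as containers. Let $F$ consist of the measurable functions $f:J\to[-M,M]$ of $s$ alone, and let $f^*=M$ on $[0,1]$ and $f^*=-M$ on $(1,2]$. This control is optimal.

If $\sigma(f,f^*)<1/2$, changing the sign of $f$ on a suitable set of measure $1/2$ moves the endpoint by $M$ in either desired direction. Hence (10) holds for any $\mu\in(0,1)$, with $\mu'=2M$ and $\tilde\delta=1/(2\mu)$. As $M^{f^*}>0$ is arbitrary, $\Lambda_0$ can be made arbitrarily close to 1. But (11) for $\tilde f\equiv M$ requires $\Lambda\ge1$. □

## 5. Solutions and rapid switching

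Call a bounded measurable function $\ell$ a *rank function* for $f$ if, for each $s$, the map $x\mapsto f[x](s)$ has Lipschitz rank $\ell(s)$ on $\mathcal B$. The constant $M^f$ is one such function.

**Lemma 1.** *For $f\in A$, equation (1) has exactly one solution $x^f$ in $\mathcal B$. If $f,g\in A$ and $\ell$ is a rank function for $f$, then*

$$|x^g-x^f|\le2M\sigma(f,g)\exp\int_J\ell(s)\,ds . \tag{13}$$

*Proof.* Let $x,x'\in\mathcal B$. Adding and subtracting $Pf[x']$, and arguing as for (8), we get

$$|Pg[x']-Pf[x]|_t\le2M\sigma(f,g)+\int_0^t\ell(s)|x'-x|_s\,ds . \tag{14}$$

By Gronwall's inequality, this gives (13) for any solutions in $\mathcal B$, and in particular uniqueness.

For existence, let $g\in A$ and consider the nonempty closed set

$$K=\{x\in Z:|x-x^*|_t\le2M\zeta\exp(M^{f^*}t)\text{ for all }t\}\subset\mathcal B .$$

By (14) with $f=f^*$ and $x=x^*$, the map $x'\mapsto x_0+Pg[x']$ sends $K$ into $K$. By (14) with $f=g$, its $m$-th iterate has Lipschitz rank $(M^gT)^m/m!$, which is less than 1 for large $m$. So it has a fixed point. □

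In the rest of this section and in Section 6, fix $f\in B(f^*,\zeta)$, $\tilde\delta>0$, and a finite convex combination $\tilde f=\sum_i\alpha_if_i$ with $f_i\in B(f,\tilde\delta)$. Put

$$x=x^f,\qquad h=\tilde f[x]-f[x],\qquad L=\max\{M^f,\max_iM^{f_i}\},\qquad\Delta_nq=n\big(f[x+q/n]-f[x]\big),$$

the last expression being defined when $x+q/n\in\mathcal B$. Sequences are considered for large $n$ only.

**Lemma 2.** (Rapid switching) *There are $g_n\in A$ with $\sigma(g_n,f)<\tilde\delta/n$ such that, with $x_n=x^{g_n}$, the sequence $q_n=n(x_n-x)$ is bounded and*

$$q_n-P(h+\Delta_nq_n)\to0\quad\text{in }Z, \tag{15}$$

$$|x^g-x_n|\le2M\exp(M^fT+L\tilde\delta/n)\,\sigma(g,g_n)\quad\text{for all }g\in A. \tag{16}$$

*Proof.* Choose sets $E_i$ of measure less than $\tilde\delta$ such that $f_i=f$ for $s\notin E_i$. Fix $n$ and divide $J$ into $m$ cells of equal length. In each cell, place disjoint intervals of relative lengths $\alpha_i/n$, and let $S_i$ be the union of the $i$-th intervals. For every integrable function $b$ with values in a Banach space,

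$$\sup_t\Big|\int_0^t\big(1_{S_i}(s)-\alpha_i/n\big)\,b(s)\,ds\Big|\to0\quad\text{as }m\to\infty. \tag{17}$$

Indeed, if $b$ is a constant vector times the indicator of an interval, at most two cells contribute to the integral. Such functions span a dense subspace of $L_1$, and the supremum never exceeds the $L_1$-norm of $b$.

Let $g_n=f_i$ on $S_i$, and $g_n=f$ elsewhere. Then $g_n\in F$ by (3), and $g_n=f$ outside $N_n=\bigcup_i(S_i\cap E_i)$. Applying (17) to $b=1_{E_i}$ and to $b=f_i[x]-f[x]$, we can fix $m$ so large that

$$\operatorname{meas}N_n<\tilde\delta/n,\qquad |nP(g_n[x]-f[x])-Ph|\le1/n .$$

Thus $g_n\in A$ for large $n$, and $q_n$ is bounded by (13). Since $M^f+L1_{N_n}$ is a rank function for $g_n$, (13) also gives (16).

Finally, the state equations for $x_n$ and $x$ yield

$$q_n-P(h+\Delta_nq_n)=nP(g_n[x_n]-f[x_n])-Ph .$$

Replacing $x_n$ by $x$ on the right changes that side by at most $2Ln\,|x_n-x|\operatorname{meas}N_n\le2L\tilde\delta|x_n-x|$. This tends to zero, and (15) follows. □

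## 6. The variational inclusion

**Lemma 3.** *For the controls $g_n$ of Lemma 2, there are $z_n\in Q(T,\tilde f,f)$ and bounded sequences $w_n\in D\phi(x(T))(z_n)$, $y_n\in DG(x(T))(z_n)$ such that*

$$\phi(x_n(T))=\phi(x(T))+w_n/n+o(1/n),\qquad G(x_n(T))=G(x(T))+y_n/n+o(1/n). \tag{18}$$

*Proof.* Give $L_1(J,Z)$ the equivalent norm $\|u\|=\int_Je^{-8Ls}|u(s)|\,ds$. Changing the order of integration shows that

$$\int_JLe^{-8Ls}|Pu|_s\,ds\le\tfrac18\|u\| . \tag{19}$$

With $D=D_{f,x}$, define the residual

$$R(u)=\int_Je^{-8Ls}\operatorname{dist}\big(u(s)-h(s),D(s,Pu)\big)\,ds .$$

We have $R(0)\le\|h\|$, and $R$ is Lipschitz continuous by (8) and (19). As the containers are closed, the zeros of $R$ are exactly the elements of $\mathcal U:=\mathcal U(\tilde f,f,x)$.

If $R(u)>0$, choose a measurable $u'$ with $u'(s)\in h(s)+D(s,Pu)$ a.e. and $\|u'-u\|<\frac85R(u)$. By (8) and (19), $R(u')\le\frac18\|u'-u\|$, and so

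$$R(u')+\tfrac12\|u'-u\|<R(u).$$

Hence any point furnished by Ekeland's principle with $\kappa=1/2$ is a zero of $R$. Starting from $a_n:=h+\Delta_nq_n$, we obtain $u_n\in\mathcal U$ with

$$\tfrac12\|u_n-a_n\|\le R(a_n).$$

Since $|a_n(s)|\le2M+L|q_n|$, the sequences $\|a_n\|$, $R(a_n)$ and $\|u_n\|$ are bounded. So $p_n:=Pu_n$ is bounded in $Z$, and $\Delta_np_n$ is defined for large $n$. Put

$$e_n(s)=\operatorname{dist}\big((\Delta_np_n)(s),D(s,p_n)\big)\le2L|p_n| .$$

Because $u_n\in\mathcal U$, the uniformity in (6) gives $e_n(s)\to0$ for each $s$. By dominated convergence, $\int_Je_n\,ds\to0$.

Now (8) yields

$$\begin{aligned}\operatorname{dist}\big(a_n(s)-h(s),D(s,Pa_n)\big)&\le L|q_n-p_n|_s+e_n(s)+L|p_n-Pa_n|_s\\&\le L|q_n-Pa_n|+e_n(s)+2L|P(u_n-a_n)|_s .\end{aligned}$$

Multiply by $e^{-8Ls}$ and integrate. By (15) and (19),

$$\tfrac12\|u_n-a_n\|\le R(a_n)\le\tfrac14\|u_n-a_n\|+o(1). \tag{20}$$

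Therefore $\|u_n-a_n\|\to0$, and (15) gives $q_n-p_n\to0$.

Put $z_n=p_n(T)\in Q(T,\tilde f,f)$. This sequence is bounded, and $x_n(T)=x(T)+z_n/n+o(1/n)$. By (5),

$$n[G(x_n(T))-G(x(T))]=n[G(x(T)+z_n/n)-G(x(T))]+o(1).$$

The right hand side is bounded, and by (7) it lies within $o(1)$ of some $y_n\in DG(x(T))(z_n)$. The same argument applies to $\phi$. □

## 7. Proof of Theorem 1

Let $d_C$ be the distance function of $C$. It is convex and Lipschitz continuous of rank 1. The space $A$ is complete by (3), and the constraint violation

$$d(f):=d_C(G(x^f(T)))$$

is continuous on $A$ by (5) and (13).

**Lemma 4.** (Decrease of the violation) *Assume the controllability condition (10), and let $0<\kappa<\mu\mu'$. There is an $r>0$ such that, whenever $f\in B(f^*,r)$ and $d(f)>0$, some $g\in A$ satisfies $d(g)+\kappa\sigma(g,f)<d(f)$.*

*Proof.* Put $\varepsilon=(\mu\mu'-\kappa)/4$. Choose $r\in(0,\hat\mu]$ so that $|G(x^f(T))-c^*|\le\varepsilon$ for $f\in B(f^*,r)$. Fix such an $f$ with $d(f)>0$, and write $y=G(x^f(T))$.

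Choose $c\in C$ with

$$(1-\varepsilon/\mu')|c-y|\le d(f),\qquad|c-y|\le\varepsilon .$$

(Take an almost nearest point to $y$, and replace it by $c^*$ if $c^*$ is nearer.) Write $c-y=\tau v$ with $|v|=\mu'$ and $\tau>0$. Then

$$\tau<1,\qquad\tau(\mu'-\varepsilon)\le d(f),\qquad|c-c^*|\le2\varepsilon .$$

Let $\tilde\delta,\tilde f,c''$ be given by (10) for $f$ and $v$, and let $g_n,y_n$ be given by Lemmas 2 and 3. Since $(1-\tau)c+\tau c''\in C$,

$$d_C(y+\tau y_n/\tilde\delta)\le\tau\,|y_n/\tilde\delta-v-(c''-c)|\le\tau[(1-\mu)\mu'+2\varepsilon]\le d(f)-\tau(\kappa+\varepsilon).$$

Convexity of $d_C$ carries this decrease over to shorter steps. For $\tilde\delta/n\le\tau$,

$$d_C(y+y_n/n)\le d(f)-(\kappa+\varepsilon)\tilde\delta/n .$$

By (18) and $\sigma(g_n,f)<\tilde\delta/n$, it follows that

$$d(g_n)+\kappa\sigma(g_n,f)\le d(f)-\varepsilon\tilde\delta/n+o(1/n).$$

Take $g=g_n$ with $n$ large. □

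*Proof of Theorem 1.* Let $\tilde f\in\operatorname{co}F$ and $c\in C$. Apply Lemmas 2 and 3 with $f=f^*$ and $\tilde\delta=T+1$, noting that $B(f^*,T+1)=F$. Put $v_n=y_n-c+c^*$, a bounded sequence. As $c^*+(c-c^*)/n\in C$, (18) gives

$$n\,d(g_n)\le|v_n|+o(1). \tag{21}$$

Fix $\kappa\in(0,\mu\mu')$. Ekeland's principle, applied to $d$ on $A$ and started at $g_n$, yields $k_n\in A$ with

$$\kappa\sigma(k_n,g_n)\le d(g_n),\qquad d(k_n)\le d(g)+\kappa\sigma(g,k_n)\quad\text{for all }g\in A .$$

The first inequality and (21) imply $\sigma(k_n,f^*)\to0$. The second inequality and Lemma 4 then force $d(k_n)=0$ for large $n$. Since $C$ is closed, $(x^{k_n},k_n)$ is admissible, and optimality gives $\phi(x^{k_n}(T))\le\phi(x^*(T))$. Using (18), (5), (16) and (21) in turn,

$$\begin{aligned}w_n&\le n\big[\phi(x_n(T))-\phi(x^{k_n}(T))\big]+o(1)\\&\le2MM_\phi\exp(M^{f^*}T+L\tilde\delta/n)\,n\,\sigma(k_n,g_n)+o(1)\\&\le2MM_\phi\exp(M^{f^*}T)\,\kappa^{-1}|v_n|+o(1).\end{aligned}$$

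The bounded sequences $w_n$ and $v_n$ do not depend on $\kappa$. Letting $\kappa\nearrow\mu\mu'$, we obtain

$$\limsup_{n\to\infty}\big(w_n-\Lambda_0|v_n|\big)\le0 .$$

Each triple $(z_n,w_n,y_n)$ is among those allowed in (11). Hence (11) holds for every $\Lambda\ge\Lambda_0$. □
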